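# Truthful learning by implicit exploration in semi-bandit auctions with adversarial clicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated pay-per-click auctions in which several advertisers are displayed in each round, clicks are chosen by an adversary, and only the clicks of displayed advertisers are observed. Truthful bidding must be optimal for every sequence of clicks. Regret of order $\sqrt T$ was recently achieved for a single slot. We achieve it for every combinatorial constraint. With $d$ advertisers, at most $m$ of whom are displayed at a time, our mechanism has regret $O(m\sqrt{dT}\log T)$ and needs only an offline optimization oracle. For $m$ identical slots, and more generally for any matroid, the regret improves to $O(\sqrt{mdT\log(2m)}\log T)$. Up to logarithmic factors, this is optimal even among learners that ignore incentives. Both bounds hold with high probability. The main tool is a version of implicit exploration whose loss estimates depend continuously on the bids.

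## 1 Introduction

A publisher has room for three ads on its front page and many advertisers who want them. Each advertiser declares once what a click is worth to her. The publisher then chooses three ads for every visitor and sees which of them are clicked. Since interest in an ad changes with the news, the publisher would like to use a learning algorithm that makes no statistical assumptions. Such an algorithm can create bad incentives. By raising her bid, an advertiser changes how often her competitors are shown. This changes their estimated quality, and may eventually cost her clicks. If a higher bid can bring fewer clicks in expectation, no payment rule makes honest bidding optimal.

In general, there are $d$ agents with private values in $(0,1)$ and a decision set $\mathcal S\subseteq\{0,1\}^d$ whose elements have at most $m$ nonzero components. An adversary fixes a *click table* $\rho\in[0,1]^{T\times d}$. After collecting the bids, the mechanism chooses $V_t\in\mathcal S$ in each round $t$ and observes $\rho_{t,i}$ whenever $V_{t,i}=1$. Payments are made at the end. The mechanism is *truthful* if, for every click table and all bids of the others, bidding her value maximizes an agent's expected utility. The expectation is over the mechanism's own randomness only. Without incentives, this is the combinatorial semi-bandit problem, whose minimax regret is of order $\sqrt{mdT}$ [3].

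The case $m=1$ was introduced by Babaioff, Sharma and Slivkins [5] and by Devanur and Kakade [6], who proved $T^{2/3}$ lower bounds for deterministic mechanisms under mild conditions. Babaioff, Kleinberg and Slivkins [4] showed that a randomized mechanism only needs a *monotone* allocation rule, and obtained $\tilde O(\sqrt{dT})$ regret for stochastic clicks. The adversarial question [5, 18] was answered recently by Hu and Simchi-Levi [10], whose monotone algorithm has regret $O(\sqrt{dT\log(2d)})$. Theirs is the closest earlier work. They also design an estimator to track the effect of a bid, and they also limit the sensitivity of the sampling probabilities.

Much less is known for several slots, a direction raised in both [4] and [5]. When the quality of the ads is unknown, the mechanisms of Gatti et al. [8] have $\tilde O(T^{2/3})$ regret and assume stochastic clicks. Separate copies of a single-slot rule suffice when each slot has its own pool of advertisers, but not when two slots share a pool. Treating every feasible set as an arm does not help either. There may be exponentially many sets, and one bid moves the rewards of many of them, so single-slot monotonicity does not apply. To our knowledge, no truthful mechanism with $o(T^{2/3})$ adversarial regret was known even for two identical slots.

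We resolve this problem using the *implicit exploration* (IX) of Kocák, Neu, Valko and Munos [13]. Their FPL-IX algorithm controls variance by biasing its loss estimates optimistically, and so avoids the separate exploration rounds behind the $T^{2/3}$ rates. Our variant, Mono-IX, gives truthful mechanisms with the following high-probability guarantees.

- For **every decision set**, the regret is $O(m\sqrt{dT}\log T)$, with $d+2$ oracle calls per round. Up to logarithms, this is the rate of Follow-the-Perturbed-Leader without incentives [16]. It is a factor $\sqrt m$ above the minimax rate.
- For **every matroid**, including $m$ identical slots, the regret is $O(\sqrt{mdT\log(2m)}\log T)$. This is the minimax rate up to logarithms.

For $m=1$, the bound of [10] has a smaller logarithmic factor than ours. We have not optimized constants.

Both results rest on one observation. An ordinary importance weight jumps when a random variable crosses a threshold. We use the amount by which an exponential variable *overshoots* the threshold. The mean is the same, but a shift of the threshold by $\delta$ now produces a difference with variance of order $\delta^2$ rather than $\delta$. The precise statement follows, and is proved in Appendix A.

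**Lemma 1.** *Let $E\sim\mathrm{Exp}(1)$ be independent of the random pair $H,H'\in[0,\infty]$. Suppose that, almost surely, either both are infinite or $|H-H'|\le\delta$. For constants $c,c'>0$, let*
$$K=c(E-H)_+,\qquad K'=c'(E-H')_+,\qquad o=\mathbb P[E>H],\qquad o'=\mathbb P[E>H'].$$
*If $J\ge c'\delta+|c'-c|$ and $|\lambda|J\le1/2$, then*
$$\log\mathbb E\,e^{\lambda(K'-K)}\le\lambda(c'o'-co)+9\lambda^2J^2(o+o').$$

## 2 Semi-bandit auctions with arbitrary decision sets

We identify actions with subsets of $[d]$. We assume that $T$ is known, $2\le d\le T$ and $m\le d$. We also assume that each agent belongs to some action and is missing from another, since other agents have a constant allocation and can be removed. For any $x\in\mathbb R^d$, an oracle returns a *maximizer at $x$*, that is, an element of $\arg\max_{v\in\mathcal S}v^{\mathsf T}x$. Ties are broken by a fixed rule.

Bids $b_i$ define gains $g_{t,i}=b_i\rho_{t,i}$, and the regret is the random variable
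$$R_T=\max_{v\in\mathcal S}\sum_{t=1}^T(v-V_t)^{\mathsf T}g_t .$$
Under truthful bidding, this is the loss in social welfare. We will estimate the losses $\ell_{t,i}=1-g_{t,i}/2\in[1/2,1]$.

We call an allocation rule *monotone* if $\mathbb P[V_{t,i}=1]$ is nondecreasing in $b_i$, for every click table, every $t$ and $i$, and all other bids. The expected number of clicks of agent $i$ is then nondecreasing too. Payments come from the following known reduction.

**Proposition 1** ([4], Section 4). *For any monotone allocation rule and any $\mu\in(0,1)$, there is a truthful mechanism that runs the rule once on randomly modified bids. These equal the submitted bids with probability at least $1-d\mu$. Expected payments are nonnegative, and a truthful agent has nonnegative utility in every realization.*

This reduction occasionally pays an agent a large rebate, up to $1/\mu$ times her reported value for the clicks received. Our mechanisms inherit this feature.

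### 2.1 Implicit exploration by overshooting

Mono-IX follows the perturbed leader [12]. In addition to the usual exponential perturbation, it gives heavy-tailed bonuses to a random set of agents. It learns about an agent only when her bonus is large enough to guarantee that she is displayed. We describe the algorithm in a form that also covers Section 3.

A *design* has levels $k=0,\dots,n-1$. Level $k$ is a random partition of $[d]$ into a fixed number $N_k$ of possibly empty *cells*. Level $0$ consists of the $d$ singletons. For each cell $A$ and each $j\in A$, the design specifies a *threshold* $\Delta_{A,j}(x)\in[0,\infty]$. Whether it is finite does not depend on $x$, and it is finite for singletons. The design also has a parameter $\kappa\ge1$. For $\epsilon>0$, we call $x'$ an *$\epsilon$-lift of $x$ at $i$* if
$$\|x'-x-\epsilon\mathbf e_i\|_\infty\le\frac{\epsilon}{4\kappa}.$$
We require three properties, for all cells $A$ and all $j\in A$.

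- **(P1)** Let $W\ge0$ and $y\ge0$. If $y_e\le W$ for all $e\notin A$ and $y_j>\kappa W+\Delta_{A,j}(x)$, then every maximizer at $x+y$ contains $j$.
- **(P2)** Let $x'$ be an $\epsilon$-lift of $x$ at $i$. Then finite thresholds at $x$ and $x'$ differ by at most $3\epsilon/2$. Moreover, if some maximizer at $x$ contains $i$, then every maximizer at $x'$ does.
- **(P3)** If some maximizer contains $j$, this remains true after lowering coordinates in $A\setminus\{j\}$.

Every decision set admits the **singleton design**, with $n=1$, $\kappa=m$ and
$$\Delta_{\{j\},j}(x)=\max_{v\in\mathcal S}v^{\mathsf T}x-\max_{v\in\mathcal S:\,j\in v}v^{\mathsf T}x .$$
For (P1), note that $y$ adds at most $mW$ to an action without $j$, and at least $y_j$ to an action with $j$. For (P2), a lift changes the value of an action by $\epsilon\pm\epsilon/4$ if it contains $i$, and by at most $\epsilon/4$ in absolute value otherwise. Property (P3) is vacuous. All $d$ thresholds can be computed with $d+1$ oracle calls.

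**Algorithm 1 (Mono-IX).** The input is a design and a learning rate $\eta\in[1/T,1]$. Set
$$\Lambda=8\log(2T),\qquad \beta=\frac1{16\Lambda},\qquad \sigma=1200\,\kappa\Lambda\sqrt T,\qquad a_k=\frac1{nN_k},\qquad \gamma_{1,j}=\eta .$$
In each round $t=1,\dots,T$, do the following with fresh randomness.

1. Form the scores $X_t=t\mathbf 1-\sum_{s<t}\hat\ell_s$.
2. Draw the partitions. For each $j$ and $k$, with $A$ the level-$k$ cell containing $j$, let
$$h_{t,k,j}=2\log\Big(1+\frac{\sqrt{a_k}\,\Delta_{A,j}(X_t)}{\sigma}\Big),\qquad o_{t,j}=\sum_k a_ke^{-h_{t,k,j}} .$$
3. Draw a level $k_t$ uniformly, and one of its cells $A_t$ uniformly. Draw independent $Z_{t,j},E_{t,j}\sim\mathrm{Exp}(1)$ for all $j$, and set
$$\xi_{t,j}=\frac{\sigma}{\sqrt{a_{k_t}}}\big(e^{E_{t,j}/2}-1\big),\qquad Y_{t,j}=\frac{\min\{Z_{t,j},\Lambda\}}{\eta}+\mathbb 1_{\{j\in A_t\}}\Big(\frac{\kappa\Lambda}{\eta}+\xi_{t,j}\Big).$$
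4. Play the maximizer $V_t$ at $X_t+Y_t$.
5. Estimate the losses by
$$\hat\ell_{t,j}=K_{t,j}\ell_{t,j},\qquad K_{t,j}=\mathbb 1_{\{j\in A_t\}}\frac{(E_{t,j}-h_{t,k_t,j})_+}{o_{t,j}+\gamma_{t,j}} .$$
6. Update the IX parameters by
$$\frac1{\gamma_{t+1,j}}=\frac1{\gamma_{t,j}}+\beta r_{t,j},\qquad r_{t,j}=\frac{\gamma_{t,j}}{o_{t,j}+\gamma_{t,j}} .$$

Step 5 uses only observed losses. Indeed, $K_{t,j}>0$ means that $j\in A_t$ and $\xi_{t,j}>\Delta_{A_t,j}(X_t)$, so $j\in V_t$ by (P1). Note also that $1\le1/\gamma_{t,j}\le2T$ for all $t\le T+1$, and that $\Lambda>11$.

Let $\mathcal F_{t-1}$ be the history before round $t$, and let $\mathcal G_t$ also include the partitions of round $t$. Given $\mathcal G_t$, the weight $K_{t,j}$ is positive with probability $o_{t,j}$. When positive, it is exponential with rate $o_{t,j}+\gamma_{t,j}$. It is thus a continuous counterpart of the geometric resampling weight of FPL-IX, and it is optimistic in the same sense:
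$$\mathbb E[\hat\ell_{t,j}\mid\mathcal G_t]=(1-r_{t,j})\ell_{t,j},\qquad \mathbb E[\hat\ell_{t,j}^2\mid\mathcal G_t]\le\frac2{o_{t,j}+\gamma_{t,j}}. \tag{1}$$

The other ingredients also have precedents. Sampling by inverse powers of gaps goes back to [1, 2], perturbations with the same tail exponent are analyzed in [9], and action-dependent IX parameters appear in [7].

### 2.2 Performance guarantees for Mono-IX

Our first theorem says that Mono-IX is monotone along all but a tiny fraction of its sample paths.

**Theorem 1.** *Fix any design and any $\eta\in[1/T,1]$. Let $g,g'\in[0,1]^{T\times d}$ be gain tables that differ only for agent $i$, with $0\le g'_{t,i}-g_{t,i}\le1/T$ for all $t$. Run Mono-IX on both with the same random draws. With probability at least $1-T^{-6}$, we have $V'_{t,i}\ge V_{t,i}$ for all $t$.*

*Proof sketch.* Change one entry of the table at a time. This raises the score of $i$ by some $\epsilon$, after which all estimates in the two runs begin to differ. The tail of the bonuses ensures that $o_{t,j}$ moves by only $O(o_{t,j}^{3/2}\epsilon/\sigma)$. By Lemma 1, the fluctuations of the differences then do not grow as $o_{t,j}$ becomes small. The update in step 6 keeps the difference between the IX biases small as well. Altogether, each score is displaced by a further $O(\epsilon\Lambda\sqrt T/\sigma)$. Hence $X'_t$ remains an $\epsilon$-lift of $X_t$, and (P2) applies. Appendix B has the full proof. ∎

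For the regret, let $\tilde Y_t$ be $Y_t$ with $Z_{t,j}$ in place of $\min\{Z_{t,j},\Lambda\}$. Let $\tilde V_t$ be the maximizer at $X_t+\tilde Y_t$, and let $q_t=\mathbb E[\tilde V_t\mid\mathcal F_{t-1}]$. The bound involves the quantities
$$Q_t=\mathbb E\bigg[\sum_{j=1}^d\frac{q_{t,j}}{o_{t,j}+\gamma_{t,j}}\,\bigg|\,\mathcal F_{t-1}\bigg],\qquad B=d\sum_k\Big(\frac{\kappa\Lambda}{\eta}a_k+\sigma\sqrt{a_k}\Big).$$
The first plays the same role as in [13]. The second is the expected total bonus in a round, since $\mathbb E\,e^{E/2}=2$.

**Theorem 2.** *Fix any design and any $\eta\in[1/T,1]$, and suppose that $Q_t\le Q$ almost surely for all $t$. With probability at least $1-1/T$,*
$$R_T\le2B+\frac{10m\Lambda}{\eta}+4\eta TQ+4\sqrt{mQT\Lambda}+2m\sqrt{T\Lambda}.$$

*Proof sketch.* The bonuses are part of a perturbation with a fixed distribution, so we pay for them once rather than in every round. By (1), the bias and the variance of the estimates each cost $O(\eta Q_t)$ per round. As in Neu [15], implicit exploration makes the cumulative estimates nearly optimistic with high probability. Appendix C has the full proof. ∎

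It remains to control $Q_t$. The next lemma is proved in Appendix D.

**Lemma 2.** *For the singleton design with $\eta=1/\sqrt{dT}$, we have $Q_t\le3md\Lambda$ for all $t$.*

To remove the failure probability in Theorem 1, we mix in a strictly monotone rule, in the spirit of [17]. The allocation rule first rounds the bids down to multiples of $1/T$. With probability $1-1/T$, it runs Mono-IX. Otherwise, it picks an agent uniformly and plays a single action in all rounds. This is a fixed action containing her with probability equal to her rounded bid, and a fixed action without her otherwise. The *Mono-IX mechanism* is obtained by applying Proposition 1 to this rule with $\mu=1/(dT)$.

**Corollary 1.** *For every decision set, the Mono-IX mechanism with the singleton design and $\eta=1/\sqrt{dT}$ is truthful. Under truthful bidding, with probability at least $1-3/T$,*
$$R_T\le2500\,m\Lambda\sqrt{dT}.$$
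*In particular, $\mathbb E R_T=O(m\sqrt{dT}\log T)$.*

*Proof.* Raise the rounded bid of agent $i$ by $1/T$. By Theorem 1, the Mono-IX branch lowers $\mathbb P[V_{t,i}=1]$ by at most $T^{-6}$. The other branch raises it by $1/(dT^2)\ge T^{-3}$. So the rule is monotone and the mechanism is truthful.

With probability at least $1-3/T$, the bids are unmodified, Mono-IX is run, and the bound of Theorem 2 holds. We have $B=1201\,m\Lambda\sqrt{dT}$, so by Lemma 2 that bound is at most $2433\,m\Lambda\sqrt{dT}$. Rounding adds at most $m$. The claim in expectation follows since $R_T\le mT$. ∎

## 3 Semi-bandit auctions with multiple slots and matroid constraints

Now let $\mathcal S$ be the set of bases of a matroid of rank $m$. The uniform matroid models $m$ identical slots, and transversal matroids model slots for which only some ads are eligible. Regret $\Omega(\sqrt{mdT})$ is unavoidable in this class even without incentives. This holds for partition matroids [3] and, when $d/m$ exceeds a constant, for identical slots [14].

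The singleton design loses a factor $\sqrt m$ because it learns about at most one agent per round. If many agents receive bonuses together, they compete for the same slots. We therefore use thresholds that guarantee display whatever the other bonuses are.

### 3.1 Implicit exploration in random cells

The **matroid design** has $\kappa=1$, $n=1+\lfloor\log_2m\rfloor$ and $N_k=\lceil d/2^k\rceil$. At each level $k\ge1$, every agent is assigned to a uniformly random cell, independently of the others. The thresholds are
$$\Delta_{A,j}(x)=\min\Big\{z\ge0:\ j\notin\operatorname{span}\big((A\setminus\{j\})\cup\{e:x_e>x_j+z\}\big)\Big\}.$$
We set $\Delta_{A,j}=\infty$ if $j\in\operatorname{span}(A\setminus\{j\})$. Each threshold takes one run of the greedy algorithm.

We use three standard facts about maximum-weight bases.

- **(M1)** An element lies in some such basis if and only if it is not spanned by the strictly heavier elements.
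- **(M2)** It lies in every such basis if it is not spanned by the other elements that are at least as heavy.
- **(M3)** Every element is spanned by those members of such a basis that are at least as heavy as it is.

Under the conditions of (P1), any $e\notin A$ with $x_e+y_e\ge x_j+y_j$ satisfies $x_e>x_j+\Delta_{A,j}(x)$. So (P1) follows from (M2).

A lift changes each difference $x_e-x_j$ by at most $3\epsilon/2$, which gives the first part of (P2). After a lift at $i$, every other element at least as heavy as $i$ was strictly heavier before. The second part therefore follows from (M1) and (M2). Finally, (P3) follows from (M1).

### 3.2 Performance guarantees on matroids

Theorems 1 and 2 apply to this design, so we only need a new bound on $Q_t$. The reason it improves is that a set of size $s$ can make at most $s$ members of an ordered basis redundant. Similar counts underlie random sampling in matroids [11]. The proof is in Appendix E.

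**Lemma 3.** *For the matroid design with $\eta=\sqrt{m/(ndT)}$, we have $Q_t\le5nd\Lambda$ for all $t$.*

**Corollary 2.** *For every matroid of rank $m$, the Mono-IX mechanism with the matroid design and $\eta=\sqrt{m/(ndT)}$ is truthful. Under truthful bidding, with probability at least $1-3/T$,*
$$R_T\le3500\,\Lambda\sqrt{mdT\log_2(2m)} .$$

*Proof.* Since $n\le m\le d\le T$, we have $\eta\in[1/T,1]$. Also $d\sum_ka_k\le2m/n$, so Cauchy–Schwarz gives $d\sum_k\sqrt{a_k}\le\sqrt{2md}$. Hence $B\le1700\,\Lambda\sqrt{nmdT}$. By Lemma 3, the bound of Theorem 2 is at most $3441\,\Lambda\sqrt{nmdT}$. The rest is as in Corollary 1. ∎

The result extends to slots of unequal prominence. Suppose that slot $s$ is viewed with known probability $\omega_s$, independently across slots and rounds, where $\omega_1\ge\dots\ge\omega_m>0$. An ad is clicked if it is viewed and $\rho_{t,i}=1$, for an adversarial table $\rho\in\{0,1\}^{T\times d}$. Views are not observed.

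**Corollary 3.** *In this model, there is a mechanism that is truthful for every $\rho$, in expectation over its own randomness and the views. Its expected regret against the best fixed assignment is $O\big((\omega_1/\omega_m)\sqrt{mdT\log(2m)}\log T\big)$.*

*Proof.* Use the uniform matroid, and order the displayed ads by their perturbed scores. Pass a click in slot $s$ to the learner with probability $\omega_m/\omega_s$. The learner then runs on the table $\rho_{t,i}I_{t,i}$, where the $I_{t,i}$ are independent Bernoulli variables with mean $\omega_m$. Its ranking in round $t$ is independent of $I_t$.

The proof of Theorem 1 proceeds through lifts at $i$, and a lift cannot worsen the rank of $i$. Let the strictly monotone branch place its selected agent in the top slot whenever it displays her. A step in her rounded bid then changes her expected view probability by at least $\omega_1(T^{-3}-T^{-6})>0$. The reduction of [4] also applies to monotonicity in expectation over the views, and gives truthfulness.

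For $s\le m$, the proof of Theorem 2 applies to the top $s$ ads, with the potential defined over sets of size $s$. The estimates are unchanged and $q_t$ can only decrease, so the same bound holds. Averaging over $I$, the expected regret of the top $s$ ads on the original gains is at most $1/\omega_m$ times the bound in expectation. Sum these bounds with weights $\omega_s-\omega_{s+1}$, where $\omega_{m+1}=0$. ∎

**Conclusion.** Implicit exploration with continuous weights makes adversarial semi-bandit learning compatible with exact truthfulness on every decision set. For identical slots and other matroids, truthfulness costs at most logarithmic factors in regret. We do not know whether the extra factor $\sqrt m$ is necessary for general decision sets. It is also open whether truthful mechanisms can exploit side observations at the rates of [13].

## References

[1] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

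[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39, 2014.

[4] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

[5] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1), 2014.

[6] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.

[7] C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet and M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.

[8] N. Gatti, A. Lazaric, M. Rocco and F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. arXiv:1405.2484, 2014.

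[9] J. Honda, S. Ito and T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. *ALT*, 2023.

[10] H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

[11] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82, 1998.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[13] T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014. arXiv:2604.24555.

[14] T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.

[15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

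[16] G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.

[17] K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.

[18] A. Slivkins. Monotone multi-armed bandit allocations. *COLT* open problem, 2011.

## A Proof of Lemma 1

Let $\mathcal B$ be the event $E>\min\{H,H'\}$, which has probability at most $o+o'$. Outside $\mathcal B$, we have $K=K'=0$. Given $\mathcal B$, the variable $\tilde E=E-\min\{H,H'\}$ is standard exponential. With $M=\max\{1,\tilde E\}$,
$$|K'-K|\le c'\delta+|c'-c|\tilde E\le JM .$$
Moreover,
$$\mathbb E[M^2e^{M/2}\mid\mathcal B]\le e^{1/2}+\int_0^\infty z^2e^{-z/2}\,dz<18 .$$
Now apply $e^z\le1+z+\frac12z^2e^{|z|}$ with $z=\lambda(K'-K)$. Since $\mathbb EK=co$ and $\mathbb EK'=c'o'$,
$$\mathbb E\,e^{\lambda(K'-K)}\le1+\lambda(c'o'-co)+9\lambda^2J^2(o+o').$$
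The claim follows from $\log(1+z)\le z$. ∎

## B Full proof of Theorem 1

We first treat tables that differ in a single entry $(s,i)$. Primes denote the run on $g'$.

The runs agree up to and including the choice of $V_s$. Afterwards, $\gamma'_{s+1}=\gamma_{s+1}$ and $X'_{s+1}=X_{s+1}+\epsilon\mathbf e_i$, where
$$0\le\epsilon=\tfrac12(g'_{s,i}-g_{s,i})K_{s,i}\le E_{s,i}.$$
Here we used $K_{s,i}\le2TE_{s,i}$. Thus $\epsilon\le\Lambda$ except with probability $e^{-\Lambda}$. If $\epsilon=0$, the runs remain identical. So condition on $\mathcal F_s$, assume $0<\epsilon\le\Lambda$, and put
$$\theta=\frac{5\epsilon}{\sigma}\le\frac1{240\sqrt T},\qquad D_t=X'_t-X_t-\epsilon\mathbf e_i .$$
Let $\tau$ be the first $t\in\{s+1,\dots,T\}$ with $\|D_t\|_\infty>\epsilon/(4\kappa)$, and let $\tau=T+1$ if there is none.

Fix an agent $j$. Below we consider rounds $s<t<\tau$, and sums over $t$ range over these rounds. We drop the indices $t,j$ where possible and write
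$$u=1/\gamma,\qquad w=u'-u,\qquad r=\frac1{1+ou},\qquad c=\frac1{o+\gamma}=ur .$$
Note that $0<o\le1$, $co\le1$ and $c\sqrt o\le\sqrt u/2$.

**Step 1: observation probabilities.** By (P2), each finite threshold moves by at most $3\epsilon/2$. As a function of its threshold, $h_k$ has derivative
$$\frac2\sigma\sqrt{a_ke^{-h_k}}\le\frac2\sigma .$$
Hence $|h'_k-h_k|\le3\epsilon/\sigma\le0.01$. Between the two threshold values, we therefore have $a_ke^{-h_k}\le1.02\,o$. Using the derivative again gives $|h'_k-h_k|\le0.7\,\theta\sqrt o$. Exponentiating and summing over levels, we obtain
$$|h'_k-h_k|\le\theta\sqrt o,\qquad |o'-o|\le\theta o^{3/2}. \tag{2}$$

**Step 2: IX parameters.** We show by induction that $|w_t|\le\theta\sqrt T\le0.01$. This holds initially, since $w_{s+1}=0$. Whenever it holds, (2) and $u\ge1$ give
$$o'/o,\ u'/u\in[0.99,1.01],\qquad r'/r\in[0.98,1.021],\qquad c'\le1.04\,c .$$
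We have the identity
$$r'-r=-rr'\big(o'w+u(o'-o)\big). \tag{3}$$
With $\nu=\beta rr'o'\in[0,1]$, the update rule becomes
$$w_{t+1}=(1-\nu)w_t-\nu\,\frac{u(o'-o)}{o'} .$$
By convexity of the square, (2) and $rou\le1$,
$$w_{t+1}^2\le(1-\nu)w_t^2+\beta\,\frac{rr'u^2(o'-o)^2}{o'}\le(1-\nu)w_t^2+2\beta\theta^2 .$$
This gives $w_{t+1}^2\le2\beta\theta^2T\le\theta^2T$ and completes the induction.

Since $\nu\ge\beta r^2o/2$, summing the same inequality also gives $\sum_tr^2ow^2\le4\theta^2T$. With $y_t=\theta+r\sqrt o\,|w|$, the triangle inequality yields
$$\sum_ty_t^2\le9\theta^2T. \tag{4}$$

**Step 3: biases.** By (2) and (3), $|r'-r|\le2r\sqrt o\,y_t$. Also, since $z\le2\log(1+z)$ on $[0,1]$,
$$\sum_tr^2o\le\sum_t\frac ru=\frac1\beta\sum_t\frac{u_{t+1}-u_t}{u_t}\le\frac2\beta\log(2T)=4\Lambda^2 .$$
Let $\zeta_t=\hat\ell'_{t,j}-\hat\ell_{t,j}$. By (1), its conditional mean is $\bar\zeta_t=\mathbb E[\zeta_t\mid\mathcal G_t]=\ell_{t,j}(r-r')$. Cauchy–Schwarz and (4) give
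$$\sum_t|\bar\zeta_t|\le12\,\Lambda\theta\sqrt T. \tag{5}$$

**Step 4: fluctuations.** From the identity $c'-c=cc'(o-o')+rr'w$, we get
$$|c'-c|\le1.04\big(c\theta\sqrt o+r|w|\big).$$
Thus $J_t=3(c\theta\sqrt o+r|w|)$ satisfies
$$J_t\ge c'\theta\sqrt o+|c'-c|,\qquad \sqrt o\,J_t\le3y_t,\qquad J_t\le6\theta\sqrt T .$$

Let $\lambda=1/(40\theta\sqrt T)$, so that $\lambda J_t\le1/2$. We apply Lemma 1 conditionally on $\mathcal G_t$, with parameter $\pm\lambda\ell_{t,j}$ and $\delta=\theta\sqrt o$. We take $H=h_{t,k_t,j}$ if $j\in A_t$ and $H=\infty$ otherwise, and define $H'$ likewise. Since $9\cdot2.01\cdot9<163$, this gives
$$\log\mathbb E\big[e^{\pm\lambda(\zeta_t-\bar\zeta_t)}\mid\mathcal G_t\big]\le163\,\lambda^2y_t^2 .$$
By (4), the right-hand sides sum to less than $1$. Apply Markov's inequality to the two corresponding exponential supermartingales, stopped at $\tau$. Except with probability $2e^{-\Lambda}$,
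$$\Big|\sum_t(\zeta_t-\bar\zeta_t)\Big|\le\frac{\Lambda+1}{\lambda}\le44\,\Lambda\theta\sqrt T. \tag{6}$$

**Step 5: conclusion.** Suppose that (6) holds for all $j$ and that $\tau\le T$. Since $D_{\tau,j}=-\sum_t\zeta_t$, (5) and (6) give
$$\|D_\tau\|_\infty\le56\,\Lambda\theta\sqrt T=\frac{280\,\epsilon}{1200\,\kappa}<\frac{\epsilon}{4\kappa}.$$
This contradicts the definition of $\tau$. Hence $X'_t$ is an $\epsilon$-lift of $X_t$ at $i$ for all $s<t\le T$.

The perturbation $Y_t$ does not depend on the scores, so it is the same in both runs. Thus $X'_t+Y_t$ is an $\epsilon$-lift of $X_t+Y_t$, and (P2) gives $V'_{t,i}\ge V_{t,i}$. The failure probability is at most $(2d+1)e^{-\Lambda}$.

For general $g$ and $g'$, change the $T$ entries one at a time, using the same random draws for all intermediate tables. The total failure probability is at most $T(2d+1)(2T)^{-8}\le T^{-6}$. ∎

## C Full proof of Theorem 2

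Define the potential
$$\Phi(x)=\mathbb E\max_{v\in\mathcal S}v^{\mathsf T}(x+\tilde Y_1).$$
The vector $\tilde Y_1$ is nonnegative and integrable, and it has a density. So the maximizer is almost surely unique, and $\Phi$ is convex and differentiable. Its gradient $q(x)$ is the expected maximizer, and in particular $q_t=q(X_t)$. Moreover, $\Phi(x)\ge v^{\mathsf T}x$ for every $v\in\mathcal S$. Since $\mathbb E\max_jZ_{1,j}\le1+\log d\le\Lambda$, we have $\Phi(0)\le m\Lambda/\eta+B$.

Let $M_t=\Phi(X_t)-\Phi(X_t-\hat\ell_t)$. By convexity, $\Phi(X_t)-\Phi(X_t-\mathbf 1)\le q_t^{\mathsf T}\mathbf 1$. Also $X_t-\hat\ell_t=X_{t+1}-\mathbf 1$ and $X_1-\mathbf 1=0$. Telescoping gives, for every $v\in\mathcal S$,
$$\sum_{t=1}^Tv^{\mathsf T}(\mathbf 1-\hat\ell_t)\le\frac{m\Lambda}{\eta}+B+\sum_{t=1}^T\big(q_t^{\mathsf T}\mathbf 1-M_t\big). \tag{7}$$

**The decrease of the potential.** Condition on all draws except $Z_{1,j}$. Then $j$ belongs to the maximizer when $Z_{1,j}$ exceeds some value, and lowering $x_j$ by $z\ge0$ raises that value by $\eta z$. Hence $q_j(x-z\mathbf e_j)\ge e^{-\eta z}q_j(x)$.

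The vector $\hat\ell_t$ is supported on one cell. For $j$ in that cell, (P3) therefore gives $q_j(X_t-z\hat\ell_t)\ge e^{-\eta z\hat\ell_{t,j}}q_{t,j}$. Since $M_t=\int_0^1\hat\ell_t^{\mathsf T}q(X_t-z\hat\ell_t)\,dz$, we obtain
$$M_t\ge q_t^{\mathsf T}\hat\ell_t-\frac\eta2\sum_jq_{t,j}\hat\ell_{t,j}^2 .$$
Also $0\le M_t\le q_t^{\mathsf T}\hat\ell_t$, so Cauchy–Schwarz gives $M_t^2\le m\sum_jq_{t,j}\hat\ell_{t,j}^2$. Using (1) and $\gamma_{t,j}\le\eta$,
$$\mathbb E[M_t\mid\mathcal F_{t-1}]\ge q_t^{\mathsf T}\ell_t-2\eta Q,\qquad \mathbb E[M_t^2\mid\mathcal F_{t-1}]\le2mQ .$$
For $\lambda>0$, the inequality $e^{-z}\le1-z+z^2/2$ on $z\ge0$ now yields
$$\log\mathbb E[e^{-\lambda M_t}\mid\mathcal F_{t-1}]\le-\lambda\big(q_t^{\mathsf T}\ell_t-2\eta Q\big)+\lambda^2mQ .$$
Take $\lambda=\sqrt{\Lambda/(mQT)}$. By Markov's inequality, except with probability $e^{-\Lambda}$,
$$\sum_tM_t\ge\sum_tq_t^{\mathsf T}\ell_t-2\eta TQ-2\sqrt{mQT\Lambda}. \tag{8}$$

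**Optimism.** Fix $j$ and drop the indices. If $0<\lambda\le\gamma/2$, then
$$\mathbb E[e^{\lambda\hat\ell}\mid\mathcal G_t]=1+\frac{o\lambda\ell}{o+\gamma-\lambda\ell}\le\exp\Big(\frac{\lambda\ell o}{o+\gamma/2}\Big)\le e^{\lambda\ell(1-r/2)}\le e^{\lambda(\ell-r/4)} .$$
The last step uses $\ell\ge1/2$. So for each $N\in\{1,\dots,2T\}$, the process
$$\exp\bigg(\frac1{2N}\sum_{s\le t}\mathbb 1_{\{\gamma_{s,j}\ge1/N\}}\Big(\hat\ell_{s,j}-\ell_{s,j}+\frac{r_{s,j}}4\Big)\bigg)$$
is a supermartingale. Except with probability $2dTe^{-\Lambda}$, it is at most $e^\Lambda$ at time $T$ for all $N$ and $j$.

Choose $N=\lceil1/\gamma_{T+1,j}\rceil$, for which all the indicators equal one. Then
$$\sum_t\Big(\hat\ell_{t,j}-\ell_{t,j}+\frac{r_{t,j}}4\Big)\le2N\Lambda\le\frac{4\Lambda}{\gamma_{T+1,j}}=\frac{4\Lambda}{\eta}+4\Lambda\beta\sum_tr_{t,j}.$$
Since $4\Lambda\beta=1/4$, we conclude that, for every $j$,
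$$\sum_t(\hat\ell_{t,j}-\ell_{t,j})\le\frac{4\Lambda}{\eta}. \tag{9}$$

**The realized gains.** By the Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$,
$$\sum_t(q_t-\tilde V_t)^{\mathsf T}(\mathbf 1-\ell_t)\le m\sqrt{T\Lambda}. \tag{10}$$
Except with probability $dTe^{-\Lambda}$, no $Z_{t,j}$ exceeds $\Lambda$, and then $V_t=\tilde V_t$ for all $t$. Combining (7)–(10) with $g_t=2(\mathbf 1-\ell_t)$ gives the stated bound. The total failure probability is at most $(3dT+2)e^{-\Lambda}\le1/T$. ∎

## D Proof of Lemma 2

We begin with a reduction that is valid for both designs. Condition on $\mathcal F_{t-1}$ and write $x=X_t$. Take a copy of all the draws of one round, independent of the partitions that define $o_t$. Denote its variables by $A,Z_j,E_j,\xi_j,\tilde Y$, and let $\tilde V$ be the maximizer at $x+\tilde Y$. Then
$$Q_t=\mathbb E\sum_{j\in\tilde V}\frac1{o_{t,j}+\gamma_{t,j}} .$$
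Let $\mathcal E$ be the event that all $Z_j$ and $E_j$ are at most $\Lambda$. Its complement contributes at most $m\cdot2T\cdot2de^{-\Lambda}\le1$. Hence
$$Q_t\le1+\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{j\in\tilde V}\frac1{o_{t,j}}\Big]. \tag{11}$$
We will also use the identity $\mathbb E\big[e^{E_j}\mathbb 1_{\{E_j\le\Lambda\}}\big]=\Lambda$.

For the singleton design, let $A=\{i\}$. Since $\tilde Y\ge0$, we have $\tilde V^{\mathsf T}(x+\tilde Y)\ge\max_vv^{\mathsf T}x$. So on $\mathcal E$, every $j\in\tilde V$ satisfies
$$\Delta_{\{j\},j}(x)\le\tilde V^{\mathsf T}\tilde Y\le\frac{2m\Lambda}{\eta}+\xi_i .$$
It follows that
$$o_{t,j}^{-1/2}=\sqrt d+\frac{\Delta_{\{j\},j}(x)}{\sigma}\le\sqrt d\,\Big(e^{E_i/2}+\frac1{600}\Big).$$
Thus $1/o_{t,j}\le2de^{E_i}$, and (11) gives $Q_t\le1+2md\Lambda\le3md\Lambda$. ∎

## E Proof of Lemma 3

We keep the notation of Appendix D and first condition on the independent copy. Order the basis $\tilde V$ by decreasing perturbed weight, and let $P_j$ be the set of its members that precede $j$.

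For any $C\subseteq[d]$, add the members of $\tilde V$ to $C$ in this order. The rank grows from $\operatorname{rank}(C)$ to $m$, so exactly $\operatorname{rank}(C)$ of the $m$ additions leave it unchanged. Therefore
$$\big|\{j\in\tilde V:\ j\in\operatorname{span}(C\cup P_j)\}\big|\le|C|. \tag{12}$$

Let $A_k(j)$ be the level-$k$ cell containing $j$ in the partitions that define $o_t$. Call $j\in\tilde V$ *blocked at level $k$* if
$$j\in\operatorname{span}\big((A_k(j)\setminus\{j\})\cup P_j\big).$$
No member of $\tilde V$ is blocked at level $0$. For $k\ge1$, the set $A_k(j)\setminus\{j\}$ has the law of $C\setminus\{j\}$, where $C$ includes each agent independently with probability $1/N_k$. By (12), the expected number of members blocked at level $k$ is at most $d/N_k$.

Let $k_j$ be the largest level at which $j$ is not blocked. Either $k_j=n-1$, or $j$ is blocked at level $k_j+1$. Since $N_{k-1}\le2N_k$ and $N_{n-1}\le3d/m$,
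$$\mathbb E\sum_{j\in\tilde V}N_{k_j}\le mN_{n-1}+\sum_{k=1}^{n-1}N_{k-1}\frac d{N_k}\le3nd. \tag{13}$$

Any $e$ with $x_e>x_j+\tilde Y_j$ has a larger perturbed weight than $j$. By (M3), it is spanned by $P_j$. As $j$ is not blocked at level $k_j$, its threshold at that level is therefore at most $\tilde Y_j$. Keeping only this level in the sum that defines $o_{t,j}$, we get on $\mathcal E$
$$\frac1{o_{t,j}}\le\Big(\sqrt{nN_{k_j}}+\frac{\tilde Y_j}{\sigma}\Big)^2\le3nN_{k_j}+3\Big(\frac{2\Lambda}{\eta\sigma}\Big)^2+3\cdot\mathbb 1_{\{j\in A\}}\frac{\xi_j^2}{\sigma^2}.$$

We now sum over $j\in\tilde V$ and also average over the copy. The first term contributes at most $9n^2d$ by (13). The second contributes at most $nd$, because $2\Lambda/(\eta\sigma)=\sqrt{nd/m}/600$. For the third, level $k$ is selected with $j\in A$ with probability $a_k$, and then $\xi_j^2/\sigma^2\le e^{E_j}/a_k$. So it contributes at most $3nd\Lambda$.

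Since $n\le\log_2(2T)\le0.19\,\Lambda$ and $\Lambda>11$, inequality (11) gives
$$Q_t\le1+9n^2d+nd+3nd\Lambda\le5nd\Lambda .$$
∎
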